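\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Ht}{{\mathcal H_2}}
\newcommand{\Hi}{{\mathcal H_\infty}}
\newcommand{\cR}{\mathcal R}
\newcommand{\bfA}{\mathbf A}
\newcommand{\bfE}{\mathbf E}
\newcommand{\bfV}{\mathbf V}
\newcommand{\bfW}{\mathbf W}
\newcommand{\bfb}{\mathbf b}
\newcommand{\bfc}{\mathbf c}
\newcommand{\bfx}{\mathbf x}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Left Points for Interpolatory\\ Weighted-$\mathcal H_2$ Model Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm W-IRKA interpolates a stable SISO system at $r$ fixed left points and at the mirrored poles of the reduced model. We ask what this guarantees in the weighted-$\Ht$ norm, and where the left points should lie. For any $r$ left points in the open right half-plane, closed under conjugation, the fixed-point equations have a stable solution of order at most $r$. For a rational weight of order $p$, we bound the error of every such solution by an explicit multiple of the best error attainable with prescribed reference poles. The multiple is sharp when $r\ge p$. It is minimized by the unstable poles of an optimal Hankel-norm approximant of a phase function. With $p$ extra states, the fixed points are at least as accurate as any model with the reference poles. In general, no method that interpolates at its own mirrored poles can achieve this with $p-1$ extra states. Convergence of the iteration is not claimed.
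\end{abstract}

\section{Introduction}

Let $G(s)=\bfc^T(s\bfE-\bfA)^{-1}\bfb$ be the transfer function of a real single input/single output (SISO) system
\[
\bfE\dot\bfx(t)=\bfA\bfx(t)+\bfb u(t),\qquad y(t)=\bfc^T\bfx(t),
\]
with $n$ states. We assume that $\bfE$ is invertible and that the system is asymptotically stable. Two bases $\bfV_r,\bfW_r\in\mathbb R^{n\times r}$ determine a reduced model
\begin{equation}\label{eq:proj}
G_r(s)=\bfc^T\bfV_r\,\bigl(s\bfW_r^T\bfE\bfV_r-\bfW_r^T\bfA\bfV_r\bigr)^{-1}\bfW_r^T\bfb .
\end{equation}
Throughout, a \emph{stable model} is a real, strictly proper rational function with all poles in the open left half-plane. Its order and denominator refer to lowest terms.

\subsection{Interpolation at Mirrored Poles}

Suppose that the columns of $\bfV_r$ span the vectors $(\sigma_j\bfE-\bfA)^{-1}\bfb$, and those of $\bfW_r$ span the vectors $(\zeta_j\bfE-\bfA)^{-T}\bfc$, for $j=1,\dots,r$. If the reduced pencil is nonsingular at these points, then $G_r$ interpolates $G$ at the \emph{right points} $\sigma_j$ and the \emph{left points} $\zeta_j$. Repeated points give derivative interpolation in the usual way \cite{ABG}.

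All function spaces below consist of functions with $H(\bar s)=\overline{H(s)}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\imath\mathbb R,\mathrm d\omega/2\pi)$. The orthogonal projection onto the Hardy space $\Ht$ of the right half-plane is $P_+$. We put $H^\sim(s)=H(-s)$, which equals $\overline{H(s)}$ on the imaginary axis. For a Hurwitz polynomial $q$, that is, a real polynomial with all roots in the open left half-plane, let
\[
B_q=q^\sim/q,\qquad \cR(q)=\{f/q:\ \deg f<\deg q\}.
\]
The functions $\pm B_q$ are exactly the real rational inner functions. We use two standard facts:
\begin{equation}\label{eq:facts}
\Ht=\cR(q)\oplus B_q\Ht\quad\text{(orthogonal sum)},\qquad
\cR(q)=\{B_q\,g^\sim:\ g\in\cR(q)\}.
\end{equation}

A stable model $G_r$ with denominator $\hat q$ is a \emph{mirror interpolant} if $G-G_r\in B_{\hat q}\Ht$. This means that it interpolates $G$ at the mirror images of its own poles. By \eqref{eq:facts}, it is then the orthogonal projection of $G$ onto $\cR(\hat q)$. Every unweighted $\Ht$-optimal model has this property \cite{GAB}.

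\subsection{Weighted Model Reduction}

Let $W\ne0$ be a real, proper, stable rational weight. Put $\langle H,K\rangle_W=\langle WH,WK\rangle$, with associated norm $\|\cdot\|_W$ and distance $\dist_W$. Only $|W(\imath\omega)|$ matters, so we reflect all zeros of $W$ out of the open right half-plane and then write
\[
W=a/w\quad\text{in lowest terms},\qquad p=\deg w .
\]
We call $p$ the order of the weight. Let $a_-$ be the Hurwitz factor of $a$ of largest degree. Then $d=p-\deg a_-$ counts the zeros of $W$ on the imaginary axis and at infinity. In controller reduction, for example, $G$ is a controller for a plant $P$ and the weight is $P/(1+PG)$. If $P$ is strictly proper, then $d\ge1$.

Optimality conditions for minimizing $\|G-G_r\|_W$ go back to Halevi \cite{Halevi}. Ani\'c, Beattie, Gugercin and Antoulas \cite{ABGA} gave interpolatory conditions in terms of the map $\mathfrak F[H]=P_+(WW^\sim H)$. At each pole $\hat\lambda_j$ of an optimal model with simple poles,
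\begin{equation}\label{eq:opt}
\mathfrak F[G_r](-\hat\lambda_j)=\mathfrak F[G](-\hat\lambda_j),\qquad
\mathfrak F[G_r]'(-\hat\lambda_j)=\mathfrak F[G]'(-\hat\lambda_j).
\end{equation}
Their algorithm, W-IRKA, interpolates $G$ itself. Its $r=\nu+\varpi$ left points are held fixed. They are the mirror images of the $\nu$ poles of $G$ and the $\varpi$ poles of $W$ with the largest residues. Its right points are repeatedly replaced by the mirrored poles of the current model. A stable limit is therefore a mirror interpolant.

Later work treats W-IRKA as a heuristic and uses a realization of $\mathfrak F[G]$ instead. Breiten, Beattie and Gugercin \cite{BBG} satisfy \eqref{eq:opt} approximately. Zulfiqar, Sreeram, Ahmad and Du \cite{ZSAD} satisfy its first half exactly, for prescribed poles. We know of no existence theorem for stable fixed points of W-IRKA, and of no bound comparing their error with an optimal one.

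A mirror interpolant has the best numerator for the \emph{unweighted} norm, so the weight can influence it only through its poles. How much accuracy does this cost, and which left points keep the cost smallest? To answer this, we fix a Hurwitz \emph{reference denominator} $q$ of degree $\nu$. Its roots may be dominant poles of $G$, or the poles of any competing model. We prove the following.

\begin{itemize}
\item For any left points in the open right half-plane, closed under conjugation, there is a stable fixed point of order at most $r$ (Theorem~\ref{thm:exist}).
\item Every stable fixed point has error at most $(1-c^2)^{-1/2}\dist_W(G,\cR(q))$. Here $c$ is a Hankel norm determined by $W$, $q$ and the left points. For $r\ge p$ this factor is sharp (Theorem~\ref{thm:bound}).
\item The factor is finite exactly when $r\ge\nu+d$. One Hankel-norm approximation gives the left points that minimize it (Theorem~\ref{thm:points}).
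\item With $r=\nu+p$ the minimal factor is $1$. Mirror interpolants with $p-1$ extra states can all be worse than the optimal model of order $\nu$. With $p-2$ extra states they can all be arbitrarily worse, as the weight varies (Propositions~\ref{prop:unb} and~\ref{prop:last}).
\end{itemize}

These results concern the fixed points, and we do not prove that the iteration converges to one. We also take $q$ as given and do not address how to find the optimal $q$.

\section{Weighted-$\Ht$ analysis of W-IRKA}

The tools used here are classical. The angle in Lemma~\ref{lem:angle} comes from the theory of past and future of Helson, Szeg\H o and Sarason \cite{HSz,HSa}. Applying the Borsuk--Ulam theorem to Blaschke products is a device of Fisher and Micchelli \cite{FM}. An existence theorem closely related to Theorem~\ref{thm:exist}, for discrete-time adaptive filters, is due to Regalia, Mboup and Ashari \cite{RMA}. Jonckheere and Helton \cite{JH} used Hankel-norm approximation of a phase function to reduce power spectra. What is new is the use of these tools to find the exact error constant and the best left points of W-IRKA, together with the lower bounds of Section~\ref{sec:ex}.

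\subsection{A representation of the weighted inner product}

For a real rational $X$ that is bounded on the imaginary axis, define the Hankel operator $\Gamma(X)$ on $\Ht$ by
\[
\langle\Gamma(X)u,v\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}X(\imath\omega)u(\imath\omega)v(\imath\omega)\,\mathrm d\omega .
\]
Then $\|\Gamma(X)u\|=\|(I-P_+)(Xu)\|$. The operator has finite rank, and its nonzero singular values are the Hankel singular values of the antistable part of $X$. Moreover $\|\Gamma(X)\|\le\|X\|_{L_\infty}$, and $\Gamma(X)=0$ if $X\in\Hi$.

\begin{lem}\label{lem:angle}
Let $|X|=1$ on the imaginary axis, and put $c=\|\Gamma(XW^\sim/W)\|$. For all $h,g\in\Ht$,
\begin{align}
\langle Xh,g^\sim\rangle_W&=\bigl\langle\Gamma(XW^\sim/W)\,Wh,\;Wg\bigr\rangle,\label{eq:rep}\\
\|Xh+g^\sim\|_W^2&\ge(1-c^2)\,\|h\|_W^2.\label{eq:angle}
\end{align}
\end{lem}

\begin{proof}
Both sides of \eqref{eq:rep} equal $\frac1{2\pi}\int Xhg\,WW^\sim\mathrm d\omega$. Hence the left side of \eqref{eq:angle} is at least
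\[
\|h\|_W^2-2c\|h\|_W\|g\|_W+\|g\|_W^2=(1-c^2)\|h\|_W^2+\bigl(\|g\|_W-c\|h\|_W\bigr)^2.\qedhere
\]
\end{proof}

\subsection{Existence of stable fixed points}

Let the left points lie in the open right half-plane and be closed under conjugation. We record them in the Hurwitz polynomial $\ell(s)=\prod_{j=1}^r(s+\zeta_j)$. A \emph{stable fixed point for $\ell$} is a stable model $G_r$ of order at most $r$, with denominator $\hat q$, such that
\begin{equation}\label{eq:fixed}
G-G_r\in B_\ell B_{\hat q}\,\Ht .
\end{equation}
These are the interpolation conditions that hold when W-IRKA has converged to a stable model.

Conversely, a solution of \eqref{eq:fixed} of order exactly $r$ is reproduced by a step of the algorithm. Indeed, in the Krylov bases the matrices in \eqref{eq:proj} depend only on the interpolation data \cite{MA}. They can therefore be computed from a minimal realization of $G_r$, for which both bases are square and invertible.

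\begin{thm}\label{thm:exist}
For every stable $G$ and every Hurwitz $\ell$ of degree $r$, there is a stable fixed point. If $G$ has order greater than $r$, then for almost every such $\ell$ all stable fixed points have order exactly $r$.
\end{thm}

\begin{proof}
Put $z=(1-s)/(1+s)$. We attach an inner function $\Theta_x$ to each point $x$ of the unit sphere $S^j\subset\mathbb R^{j+1}$ by Schur's recursion. On $S^0$ let $\Theta_{\pm1}=\pm1$. For $x=(t,\sqrt{1-t^2}\,y)$ with $t\in[-1,1]$ and $y\in S^{j-1}$, let
\[
\Theta_x=\frac{t+z\Theta_y}{1+tz\Theta_y}.
\]
At $t=\pm1$ this equals $\pm1$ for every $y$, so $\Theta_x$ is well defined. By induction, $\Theta_x$ is a real rational inner function of degree at most $j$, and $\Theta_{-x}=-\Theta_x$. For fixed $s$ in the open right half-plane, $\Theta_x(s)$ is continuous in $x$, because $|z\Theta_y|\le|z|<1$ there.

Bounded, pointwise convergent sequences in $\Ht$ converge weakly. Thus
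\[
S^r\ni x\longmapsto\bigl(\langle G,\ \Theta_x\,s^i/\ell\rangle\bigr)_{i=0}^{r-1}\in\mathbb R^r
\]
is continuous, and it is odd. By the Borsuk--Ulam theorem it vanishes at some $x$. Write $\Theta_x=\pm B_m$ with $m$ Hurwitz and $\deg m\le r$. By \eqref{eq:facts},
\[
\Ht=\cR(m)\oplus B_m\cR(\ell)\oplus B_mB_\ell\Ht ,
\]
and the middle component of $G$ is zero. Let $G_r$ be the first component. Its denominator divides $m$, so \eqref{eq:fixed} holds.

For the second assertion, consider a fixed point of order $j<r$. It is the projection of $G$ onto $\cR(\hat q)$, so it is determined by the $j$ free coefficients of the monic $\hat q$. The function $G-G_r\neq0$ has finitely many zeros, so each $\hat q$ is compatible with finitely many $\ell$. The compatible pairs $(\hat q,\ell)$ thus form a semialgebraic set of dimension at most $j$. Its projection to the $r$-dimensional set of polynomials $\ell$ has measure zero.
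\end{proof}

\subsection{A sharp weighted-$\Ht$ error bound}

For a Hurwitz reference denominator $q$ of degree $\nu$, define
\begin{equation}\label{eq:Psi}
\Psi=\frac{(W/q)^\sim}{W/q}=\frac{W^\sim}{WB_q}=\pm\frac{B_{a_-}}{B_{wq}},
\qquad c(\ell)=\|\Gamma(B_\ell\Psi)\|\in[0,1].
\end{equation}
Thus $\Psi$ is the phase function of $W/q$. Once $q$ and $\ell$ are chosen, $c(\ell)$ does not depend on $G$.

\begin{thm}\label{thm:bound}
Every stable fixed point $G_r$ for $\ell$, with denominator $\hat q$, satisfies
\begin{equation}\label{eq:main}
\sqrt{1-c(\ell)^2}\;\|G-G_r\|_W\ \le\ \dist_W\bigl(G,\cR(q\hat q)\bigr)\ \le\ \dist_W\bigl(G,\cR(q)\bigr).
\end{equation}
If $r\ge\max(p,1)$, the constant is sharp for every $W$, $q$ and $\ell$. That is, for each $\delta>0$ some stable $G$ has a stable fixed point of order exactly $r$ with
\[
\|G-G_r\|_W=1,\qquad \dist_W\bigl(G,\cR(q)\bigr)^2<1-c(\ell)^2+\delta .
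\]
If $q$ has simple roots, this $G$ can be chosen to have simple poles, with its $\nu$ largest residues at the roots of $q$.
\end{thm}

\begin{proof}
Put $X=B_\ell/B_q$ and $c=c(\ell)$, so that $XW^\sim/W=B_\ell\Psi$. Write $G-G_r=B_\ell B_{\hat q}h$ with $h\in\Ht$. If $R\in\cR(q\hat q)$, then \eqref{eq:facts} gives $G_r-R=B_{q\hat q}\,g^\sim$ for some $g\in\cR(q\hat q)$. Therefore
\begin{equation}\label{eq:split}
G-R=B_{q\hat q}\,(Xh+g^\sim).
\end{equation}
Since $\|h\|_W=\|G-G_r\|_W$, the first inequality in \eqref{eq:main} follows from \eqref{eq:angle}. The second holds because $\cR(q)\subset\cR(q\hat q)$.

For sharpness, fix $\eta>0$. We first find a Hurwitz $\hat q$ of degree $r$, a function $g_0\in\cR(q\hat q)$ and a rational $h\in\Ht$ with
\begin{equation}\label{eq:near}
\|g_0\|_W=\|h\|_W=1,\qquad \langle Xh,g_0^\sim\rangle_W<-c+\eta .
\end{equation}
If $c=0$, any choice of unit vectors works. Suppose that $c>0$. By \eqref{eq:Psi}, the form $\langle\Gamma(B_\ell\Psi)u,v\rangle$ vanishes for $v\in B_{wq}\Ht$. It therefore takes the value $-c$ at unit vectors $u\in\Ht$ and $v=f/(wq)\in\cR(wq)$. Let
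\[
\hat q(s)=a(s+\varepsilon)(1+\varepsilon s)^{r-\deg a},\qquad g_0=\frac{f}{q\hat q}.
\]
Then $\hat q$ is Hurwitz of degree $r$. Also $g_0\in\cR(q\hat q)$, because $\deg f<\nu+p\le\nu+r$. On the imaginary axis $|a/\hat q|\le1$, and $a/\hat q\to1$ almost everywhere as $\varepsilon\downarrow0$. Hence $Wg_0=va/\hat q\to v$ in $\Ht$. Since $W$ is outer, $u$ is a limit of functions $Wh$ with $h\in\Ht$ rational. After normalization, \eqref{eq:rep} gives \eqref{eq:near}.

Write $g_0=f_0/(q\hat q)$. After a small perturbation of $\hat q$ and $f_0$, we may assume that $\hat q$ is coprime to $q$ and that $f_0^\sim$ is coprime to $q\hat q$. Put $g=(c+\eta)g_0$. Partial fractions give
\[
B_{q\hat q}\,g^\sim=(c+\eta)\frac{f_0^\sim}{q\hat q}=G_r-R,
\]
where $G_r\in\cR(\hat q)$ has order $r$ and $R\in\cR(q)$ has order $\nu$. Define $G=G_r+B_\ell B_{\hat q}h$. Then $G_r$ is a stable fixed point with error $1$. By \eqref{eq:split} and \eqref{eq:near},
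\[
\|G-R\|_W^2\le1-2(c+\eta)(c-\eta)+(c+\eta)^2,
\]
and the right side tends to $1-c^2$ as $\eta\to0$.

Finally, let $q$ have simple roots. Then $R$ has a nonzero residue at each of them. Approximate $G-R$ in $\Ht$ by a stable model with simple poles distinct from these roots. Splitting each of its poles into many nearby poles makes all its residues as small as we wish. The $2r$ interpolation conditions in \eqref{eq:fixed} are continuous on $\Ht$. They can be restored by a small correction from $\cR(q_0)$, where $q_0$ is a fixed Hurwitz polynomial of degree $2r$ with simple roots. This is possible because no nonzero element of $\cR(q_0)$ has $2r$ finite zeros. The resulting system has the same fixed point and nearly the same errors, and its largest residues are at the roots of $q$. Rescaling completes the proof.
\end{proof}

The bound also applies before convergence. Suppose that a stable iterate with denominator $\hat q$ interpolates at the left points and at right points $\sigma_j$ in the open right half-plane. Put $m(s)=\prod_j(s+\sigma_j)$. The same argument, with $X=B_\ell B_m/B_{q\hat q}$, gives \eqref{eq:main} with $c(\ell)$ replaced by $\min\{1,\ c(\ell)+\|B_m-B_{\hat q}\|_{\Hi}\}$.

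\begin{cor}\label{cor:exact}
Let $\ell$ be a constant multiple of $wq$, so that $r=\nu+p$. Then every stable fixed point is the best weighted approximation to $G$ from $\cR(q\hat q)$. If its poles are simple, it satisfies the first half of \eqref{eq:opt} exactly.
\end{cor}

\begin{proof}
Here $B_\ell\Psi=\pm B_{a_-}\in\Hi$, so $c(\ell)=0$. Since $G_r\in\cR(q\hat q)$, the first claim follows from \eqref{eq:main}. Consequently $\langle\mathfrak F[G-G_r],K\rangle=\langle G-G_r,K\rangle_W=0$ for all $K\in\cR(\hat q)$. By \eqref{eq:facts}, $\mathfrak F[G-G_r]\in B_{\hat q}\Ht$.
\end{proof}

These left points do not involve the numerator of $W$. A single reduced model therefore has this optimality property for all weights with denominator $w$.

\subsection{Optimal left points}

Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $\Gamma(\Psi)$, and let $\rho_1\ge\rho_2\ge\cdots$ be those of $\Gamma(W^\sim/W)$. Both lists are continued by zeros. The $\rho_j$ are the canonical correlations between past and future for the spectral density $|W|^2$ (cf.\ \cite{JB}). Since $W^\sim/W$ has $p$ unstable poles, $\rho_{p+1}=0$.

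We use the theorem of Adamjan, Arov and Kre\u{\i}n \cite{AAK} in its rational form \cite{Glover}. It provides a real rational $Y$, bounded on the imaginary axis and with at most $r$ poles in the open right half-plane, such that
\begin{equation}\label{eq:aak}
\|\Psi-Y\|_{L_\infty}=\tau_{r+1}.
\end{equation}

\begin{thm}\label{thm:points}
Let $\ell$ range over the Hurwitz polynomials of degree $r$.
\begin{enumerate}
\item[(a)] $\min_\ell c(\ell)=\tau_{r+1}$. The minimum is attained whenever the left points include the unstable poles of $Y$, with multiplicity.
\item[(b)] For every $\ell$, we have $c(\ell)<1$ if and only if $r\ge\nu+d$.
\item[(c)] If $r=\nu+\varpi$ with $\varpi\ge0$, then $\tau_{r+1}\le\rho_{\varpi+1}$.
\item[(d)] If $r\ge\nu+d$ and the roots $\beta_j$ of $a_-$ are simple, then
\[
\tau_{r+1}\le C_W\max_j\left|\frac{q(\beta_j)}{q(-\beta_j)}\right|,
\]
where $C_W$ depends only on $W$. An empty maximum is $0$.
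\end{enumerate}
\end{thm}

\begin{proof}
(a) The number $c(\ell)$ is the norm of $\Gamma(\Psi)$ restricted to $B_\ell\Ht$, a subspace of codimension $r$. The min--max principle gives $c(\ell)\ge\tau_{r+1}$. For the stated points $B_\ell Y\in\Hi$, so $c(\ell)=\|\Gamma(B_\ell(\Psi-Y))\|\le\tau_{r+1}$.

(b) A finite-rank operator attains its norm. Thus $c(\ell)=1$ if and only if $B_\ell\Psi u\perp\Ht$ for some nonzero $u\in\Ht$. By \eqref{eq:facts} and \eqref{eq:Psi}, this says that $B_{\ell a_-}u\in\cR(wq)$. Such a $u$ exists exactly when $(\ell a_-)^\sim$ divides a nonzero polynomial of degree less than $p+\nu$. This is the condition $r+p-d<p+\nu$.

(c) For $\ell=q\ell_0$ we have $c(\ell)=\|\Gamma(B_{\ell_0}W^\sim/W)\|$. By (a) with reference denominator $1$, the minimum over $\ell_0$ of degree $\varpi$ is $\rho_{\varpi+1}$.

(d) We use principal angles between pole and zero spaces (cf.\ \cite{DD}). Let $\Pi$ and $\Pi'$ be the orthogonal projections of $\Ht$ onto $\cR(wq)$ and $\cR(a_-)$. These spaces have dimensions $p+\nu$ and $p-d$. Since $\|\Gamma(\Psi)u\|=\|\Pi(B_{a_-}u)\|$, the $\tau_j$ are the singular values of $\Pi(I-\Pi')$. Hence $\tau_1^2,\dots,\tau_{p+\nu}^2$ are the eigenvalues of $I-\Pi\Pi'\Pi$ on $\cR(wq)$. They consist of $\nu+d$ ones, followed by the eigenvalues of $I-\Pi'\Pi\Pi'$ on $\cR(a_-)$. Therefore
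\[
\tau_{r+1}\le\tau_{\nu+d+1}=\|(I-\Pi)\Pi'\|.
\]
The functions $k_j=1/(s-\beta_j)$ form a basis of the complexification of $\cR(a_-)$. With $B=B_{wq}$,
\[
(I-\Pi)k_j=B\,P_+(B^\sim k_j)=B(-\beta_j)\,Bk_j,\qquad |B(-\beta_j)|\le\left|\frac{q(\beta_j)}{q(-\beta_j)}\right|.
\]
The claim follows, with $C_W^2$ the condition number of the Gram matrix of the $k_j$.
\end{proof}

Each real reference pole, and each conjugate pair, multiplies the quotients in (d) by a number of modulus less than one. Suppose that $W$ is fixed as in (d), and that the reference poles stay in a compact subset of the open left half-plane. Then the factor $(1-\tau_{r+1}^2)^{-1/2}$ tends to $1$ exponentially in $\nu$, with only $d$ extra states. By contrast, placing $\nu$ left points at the mirrored reference poles, as in \cite{ABGA}, gives $c(\ell)\ge\rho_{\varpi+1}$ however large $\nu$ is.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
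\textbf{Algorithm 1. W-IRKA with optimal left points}

\smallskip
Given $G$, $W$, a Hurwitz $q$ of degree $\nu$, and $r\ge\nu+d$:
\begin{enumerate}
\item Form the all-pass function $\Psi$ of \eqref{eq:Psi}.
\item Compute $Y$ satisfying \eqref{eq:aak}, for example as in \cite{Glover}.
\item Take the unstable poles of $Y$ as left points. If there are fewer than $r$, add positive real points.
\item Run the iteration of \cite{ABGA} with these left points held fixed.
\end{enumerate}
\end{minipage}}
\end{center}

Stable fixed points for these left points exist, and each of them satisfies
\begin{equation}\label{eq:final}
\|G-G_r\|_W\le\frac{\dist_W(G,\cR(q))}{\sqrt{1-\tau_{r+1}^2}}.
\end{equation}
For $r\ge\max(p,1)$, no left points chosen from $W$ and $q$ give a smaller constant that is valid for all $G$ and all stable fixed points.

To compare with optimal models, let $E_\nu$ be the infimum of $\|G-R\|_W$ over stable models $R$ of order at most $\nu$. Let $M_r$ be the same infimum over mirror interpolants of order at most $r$.

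\begin{cor}\label{cor:price}
For all stable $G$ and all $\nu,\varpi\ge0$,
\[
\sqrt{1-\rho_{\varpi+1}^2}\;M_{\nu+\varpi}\le E_\nu .
\]
In particular, $M_{\nu+p}\le E_\nu$.
\end{cor}

\begin{proof}
Every stable $R$ of order at most $\nu$ lies in some $\cR(q)$ with $\deg q=\nu$. Apply Theorems~\ref{thm:exist}, \ref{thm:bound} and~\ref{thm:points}(a),(c) to this $q$, and take the infimum over $R$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example concerns selection of left points by residues. The others show that Corollary~\ref{cor:price} cannot be improved in general, even if the interpolation points are chosen with full knowledge of $G$.

We use two facts. First, by \eqref{eq:facts}, a mirror interpolant with denominator $\hat q$ has error
\begin{equation}\label{eq:err}
\|G-G_r\|_W=\|P_+(B^\sim G)\|_W,\qquad B=B_{\hat q}.
\end{equation}
Second, the set $\mathcal B_r$ of real rational inner functions of degree at most $r$ is compact for locally uniform convergence in the open right half-plane. Indeed, along a subsequence each Blaschke factor tends to a Blaschke factor or to a unimodular constant.

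\subsection{A second-order weight}

Let $0<\varepsilon<1$ and
\[
W(s)=\frac{(s+1)(s+102)}{(s+\varepsilon)(s+100)},\qquad \nu\ge1,\quad\varpi=1 .
\]
The residue at $-100$ exceeds $1.98$, and the residue at $-\varepsilon$ lies in $(0,1.03)$. Selection by residues therefore gives $\ell=(s+100)q$.

If one weight pole is mirrored and the other is $-\gamma$, then $B_\ell\Psi=B_a(s)(\gamma+s)/(\gamma-s)$. This function has a single unstable pole, and $c(\ell)=|B_a(\gamma)|$. Hence
\[
c\bigl((s+100)q\bigr)=\frac{(1-\varepsilon)(102-\varepsilon)}{(1+\varepsilon)(102+\varepsilon)},\qquad
c\bigl((s+\varepsilon)q\bigr)=\frac{99\cdot2}{101\cdot202}.
\]
Since $r\ge p=2$, Theorem~\ref{thm:bound} is sharp here. The worst-case factor for selection by residues grows like $\varepsilon^{-1/2}$ as $\varepsilon\to0$. For the other choice, and hence for Algorithm~1, it is below $1.0001$.

\subsection{A comb filter}

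With $z=(1-s)/(1+s)$, the functions $e_j=\sqrt2\,z^j/(1+s)$, $j\in\mathbb Z$, form an orthonormal basis of $L_2$. Those with $j\ge0$ span $\Ht$, and $e_j^\sim=e_{-j-1}$. For $0<\rho<1$, consider the weight of order $N$
\begin{equation}\label{eq:comb}
W=\frac{\sqrt{1-\rho^2}}{1-\rho z^N}.
\end{equation}
On the imaginary axis $|W|^2=\sum_{k\in\mathbb Z}\rho^{|k|}z^{kN}$. So for $x\in\mathbb R^{N+1}$ with Euclidean norm $|x|$,
\begin{equation}\label{eq:gram}
\Bigl\|\sum_{i=0}^Nx_ie_i\Bigr\|_W^2=|x|^2+2\rho\,x_0x_N .
\end{equation}

The $(i,j)$ entry of $\Gamma(W^\sim/W)$ in the basis $(e_j)_{j\ge0}$ is the coefficient of $z^{-(i+j+1)}$ in $W^\sim/W$. It equals $(1-\rho^2)\rho^k$ if $i+j+1=kN$, and is zero otherwise. Hence this operator maps $We_\alpha$ to $\rho\,We_{N-1-\alpha}$ for $0\le\alpha<N$, and vanishes on the orthogonal complement of these $N$ orthonormal functions. Thus $\rho_1=\dots=\rho_N=\rho$.

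\begin{prop}\label{prop:comb}
Let $\nu\ge1$, $\varpi\ge0$, $0<\rho<1$ and $\delta>0$. There are a rational weight with $\rho_{\varpi+1}=\rho$ and a stable $G$ such that
\[
E_\nu\le\sqrt{1-\rho^2},\qquad M_{\nu+\varpi}\ge1-\delta .
\]
\end{prop}

\begin{proof}
Put $r=\nu+\varpi$. Take the weight \eqref{eq:comb} with $N\ge\nu+2r$, and let $G=Le_{\nu-1}+e_N$ with $L>6$. The model $Le_{\nu-1}+\rho e_0$ has order at most $\nu$, and by \eqref{eq:gram} its squared error is $1-\rho^2$.

Let $B=\sum_{j\ge0}\theta_jz^j\in\mathcal B_r$, and put $\theta_j=0$ for $j<0$. Then $P_+(B^\sim G)=\sum_{i=0}^Nx_ie_i$ with
\[
x_i=\theta_{N-i}+L\,\theta_{\nu-1-i}.
\]
We have $\sum_j\theta_j^2=1$, and the argument principle gives $\sum_jj\theta_j^2=\deg B\le r$. Hence
\[
|x|^2\ge\sum_{j=0}^{N-\nu}\theta_j^2\ge1-\frac r{N-\nu+1}\ge\frac12 .
\]
Since $x_N=\theta_0$ and $x_{\nu-1}=\theta_{N-\nu+1}+L\theta_0$, we have $|x_N|\le(|x|+1)/L\le3|x|/L$. By \eqref{eq:err} and \eqref{eq:gram},
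\[
M_r^2\ge\Bigl(1-\frac6L\Bigr)\Bigl(1-\frac r{N-\nu+1}\Bigr).
\]
Now take $L$ and $N$ large.
\end{proof}

The same weight shows that $p-2$ extra states give no bound that is uniform over weights of order $p$.

\begin{prop}\label{prop:unb}
For each $p\ge2$ there is a stable $G$ for which $M_{p-1}/E_1$ is unbounded as $W$ ranges over weights of order $p$.
\end{prop}

\begin{proof}
Take \eqref{eq:comb} with $N=p$, and let $G=e_p$. The model $\rho e_0$ shows that $E_1^2\le1-\rho^2$. For $B=\sum_j\theta_jz^j\in\mathcal B_{p-1}$, formula \eqref{eq:gram} gives
\[
\|P_+(B^\sim G)\|_W^2\ge\rho\,Q(B),\qquad Q(B)=(\theta_0+\theta_p)^2+\sum_{j=1}^{p-1}\theta_j^2 .
\]
Suppose that $Q(B)=0$. Then $B-\theta_0$ vanishes to order $p$ at $z=0$. As $\deg B<p$, this forces $B=\pm1$, for which $Q(B)=1$. So $Q$ is positive on the compact set $\mathcal B_{p-1}$. Its minimum is positive and does not depend on $\rho$. Let $\rho\to1$.
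\end{proof}

\subsection{A low-pass filter}

The remaining case is that of $p-1$ extra states.

\begin{prop}\label{prop:last}
For each $p\ge1$ there are a weight of order $p$ and a stable $G$ with $M_p>E_1$.
\end{prop}

\begin{proof}
For small $\varepsilon>0$, put
\[
\hat q=(1+\varepsilon s)^p,\qquad B=B_{\hat q},\qquad D=\tfrac32s+(s+1)B,\qquad m=\hat qD .
\]
Then $m$ is a polynomial of degree $p+1$. In the closed right half-plane,
\begin{equation}\label{eq:D}
|D(s)|\ge|s+1|/8 .
\end{equation}
For $|s|\ge3$ this holds because $\frac32|s/(s+1)|\ge\frac98$ and $|B|\le1$. For $|s|\le3$ it holds because $\operatorname{Re}\,(s/(s+1))\ge0$ and, for small $\varepsilon$, $\operatorname{Re}B\ge\frac12$. In particular, $m$ is Hurwitz.

Define $R\in\cR(s+1)$ and $G_p\in\cR(\hat q)$ by the partial fraction expansion $s^p/((s+1)\hat q)=R-G_p$. Set
\begin{equation}\label{eq:G}
G=G_p+B\,\frac{s^p}{m}=R-\frac{3s}{2(s+1)}\,\frac{s^p}{m}.
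\end{equation}
The first expression allows $mG$ a finite pole only at $-1/\varepsilon$, and the second only at $-1$. Hence $G\in\cR(m)$. For small $\eta>0$, the weight $W_\eta=\hat q/(s+\eta)^p$ has order $p$, and
\begin{equation}\label{eq:E1}
E_1\le\|G-R\|_{W_\eta}\le\Bigl\|\frac{3s}{2(s+1)D}\Bigr\|.
\end{equation}

We claim that $\mu=\liminf_{\eta\to0}M_p$ is at least $\|1/D\|$. We may assume that $\mu$ is finite. By \eqref{eq:err}, there are $\eta_k\to0$ and $\Theta_k\in\mathcal B_p$ such that $h_k=P_+(\Theta_k^\sim G)$ satisfies $\|W_{\eta_k}h_k\|\to\mu$. Each $h_k$ lies in $\cR(m)$, because $\langle h_k,B_mu\rangle=\langle G,B_m\Theta_ku\rangle=0$ for $u\in\Ht$.

Pass to a subsequence with $\Theta_k\to\Theta\in\mathcal B_p$. Then $h_k\to h=P_+(\Theta^\sim G)$ weakly. As $\cR(m)$ has finite dimension, the convergence is also pointwise on the imaginary axis. Fatou's lemma gives $\|\hat qh/s^p\|\le\mu$. So $h$ vanishes to order $p$ at the origin, and therefore
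\[
h=t\,s^p/m\quad\text{for some real }t,\qquad \mu\ge|t|\,\|1/D\| .
\]
By \eqref{eq:facts}, $\widetilde G=G-\Theta h$ is a stable model of order at most $p$. By \eqref{eq:G},
\[
\widetilde G-G_p=(B-t\Theta)\,s^p/m .
\]
Suppose that $|t|<1$. By Rouch\'e's theorem in the variable $z$, the function $B-t\Theta$ has exactly $p$ zeros in the open right half-plane. Then $\widetilde G-G_p$ is nonzero and has at least $2p$ finite zeros. This is impossible for a strictly proper function of order at most $2p$. Hence $|t|\ge1$, which proves the claim.

As $\varepsilon\to0$, we have $D\to\frac52s+1$ pointwise. By \eqref{eq:D} and dominated convergence,
\[
\|1/D\|^2\to\frac15,\qquad \Bigl\|\frac{3s}{2(s+1)D}\Bigr\|^2\to\frac9{70}<\frac15 .
\]
In view of \eqref{eq:E1}, choosing first $\varepsilon$ and then $\eta$ small gives $M_p>E_1$.
\end{proof}

\section{Conclusions}

For SISO systems and rational weights, the fixed-point equations of W-IRKA have a stable solution of order at most $r$ for every admissible choice of left points. Its error, relative to the best model with given reference poles, is controlled by one Hankel norm, and the bound is sharp when $r\ge p$. The left points that minimize the bound come from Hankel-norm approximation of the phase of $W/q$.

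Corollary~\ref{cor:price} and Proposition~\ref{prop:last} also determine how many states interpolation at mirrored poles costs. The least $\varpi$ such that $M_{\nu+\varpi}\le E_\nu$ for all $G$, all $\nu$ and all weights of order $p$ is exactly $p$. We leave open the convergence of the iteration, and the sharp constant for an individual weight when $r<p$.

\end{document}
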